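\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\ev}{ev}

\title{Degree bounds characterize the specializable matrix operations\\
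that are computed by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moore--Penrose inverse of a polynomial matrix can be computed by linear
algebra, and the degree of its closed form is linear in the rank. We prove that the
second property forces the first for a whole class of operations. The class
consists of the maps on tuples of square complex matrices that respect unitary
similarity and direct sums, whose domain contains the orthogonal projectors and is
open at constant ranks, and whose closed forms specialize at the real parameter
values in the domain where the ranks do not drop. For such an operation the
following are equivalent: the degree is $O(r)$ in the rank $r$; it is
$o(r\log r)$; one linear system computes the operation at all orders; the operation
is obtained by inverting one fixed pencil in $A$, $A^{*}$ and $AA^{\dagger}$; and a
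change of rank $k$ in the input changes the output by rank $O(k)$. The threshold
$r\log r$ is sharp. The main step is a rationality criterion. A noncommutative
power series in finitely many variables whose value on $n\times n$ matrices is a
rational function of degree $o(n\log n)$ is a noncommutative rational function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A symbolic algorithm for a generalized inverse takes a polynomial matrix $A(u)$ and
returns a matrix of rational functions. For the Moore--Penrose inverse, Sendra
\cite{Sendra} establishes three facts about this computation. The Penrose equations
can be solved by linear algebra. If $A(u)$ has rank $r$ and entries of degree at
most $\delta$, the result has degree at most $2r\delta$, whatever the order of the
matrix. And the result can be evaluated at exactly those real parameter values at
which the rank is still $r$.

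These facts lead to three questions. The first is whether the degree bound and the
reduction to linear algebra are the same phenomenon. A linear system gives a degree
bound by Cramer's rule, but the converse is far from clear. A degree bound allows a
new formula at every order, while a linear system is one finite object that has to
serve for all of them.

The second is which operations behave in this way. New generalized inverses are
usually analysed one at a time, and one would like the complete list of those that
specialize like $A^{\dagger}$ and have closed forms of comparable degree.

The third is how large the degree must be for an operation that is not on that list.

\subsection{Background}

The general theory is in \cite{BG}. Pseudoinverses of polynomial matrices are
computed in \cite{Karampetakis}, and specialization of Moore--Penrose and outer
inverses is studied in \cite{SS,SCLSS}. Low-rank update formulas for $A^{\dagger}$
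are due to Meyer \cite{Meyer}. In these works, as in \cite{Sendra}, the operation is
given by explicit equations and its properties are derived from them. We go from
the properties to the equations.

The closest results in that direction belong to noncommutative function theory.
Kaliuzhnyi-Verbovetskyi and Vinnikov \cite[Ch.~6]{KVbook} prove that a function
which respects direct sums and similarities, and is polynomial at each order with
\emph{bounded} degree, is a noncommutative polynomial. Klep and \v{S}penko \cite{KS}
obtain such statements from invariant theory, also with an involution. Bounded
degree is of no use for inverses, since $A^{-1}$ already has degree $n$ at order
$n$. The criteria for rationality that we know are of another kind. They ask for a
Hankel matrix of finite rank, as in the theorem of Fliess \cite{BR}, or for related
finiteness conditions on commutators, as in the work of Duchamp and Reutenauer
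\cite{DR} and its recent extension by Yin \cite{Yin}. We know of no earlier
criterion in terms of the growth of the degree.

\subsection{Contributions}

We answer the three questions for the \emph{specializable operations} of
Definition~\ref{def:op}. These respect unitary similarity and direct sums, satisfy a
mild condition on the domain, and specialize at constant ranks. No defining
equations are assumed. First, a degree bound that is linear in the rank forces one
linear system that computes the operation at every order. Second, the operations
with such a bound are exactly those obtained by inverting a pencil in $A$, $A^{*}$
and $AA^{\dagger}$, so the Moore--Penrose inverse generates all of them. Third,
every other specializable operation has degree at least a constant times $r\log r$
for infinitely many $r$, and that order of growth occurs. These statements are
Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}. They rest on
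Theorem~\ref{thm:series}, the rationality criterion for power series.

Section~\ref{sec:ops} contains the definitions and the two theorems.
Section~\ref{sec:inv} proves the result on matrix invariants that we need, and
Section~\ref{sec:series} deduces the rationality criterion.
Section~\ref{sec:linear} returns to operations, and Section~\ref{sec:sharp} treats
the exceptional set and the sharpness of the threshold.

\section{Operations on parametric matrices}
\label{sec:ops}

\subsection{Notation}

We write $M_n=\C^{n\times n}$. Direct sums, similarities and adjoints of tuples are
taken componentwise, and $X\oplus0$ is $X$ padded with a zero block of the order that
the context requires. Logarithms are in base two. The parameters
$u=(u_1,\dots,u_\ell)$ are real, so $A(u)^{*}$ is obtained by transposing and
conjugating the coefficients. For a matrix $X$ of rational functions, $\den(X)$ is
the least common denominator of its entries and $\num(X)=\den(X)X$. The
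\emph{degree} of $X$ is the largest total degree among $\den(X)$ and the entries of
$\num(X)$.

A \emph{series} is a formal sum $F=\sum_wF_ww$, with $F_w\in\C$, over the words in
noncommuting letters $x_1,\dots,x_g$. It is \emph{rational} if there are a matrix
tuple $E$ and vectors $b,c$ with $F_w=b^{\T}w(E)c$ for all $w$, that is,
\begin{equation}
\label{eq:rep}
  F=b^{\T}\Bigl(I-\sum_jE_jx_j\Bigr)^{-1}c .
\end{equation}
This holds if and only if the Hankel matrix $(F_{vw})_{v,w}$ has finite rank. In a
representation of least order the columns $w(E)c$ span the whole space, and so do
the rows $b^{\T}w(E)$. Both facts are in \cite[Ch.~2]{BR}.

\subsection{Specializable operations}

Fix $m\ge1$, and let $f$ assign a matrix $f(A)\in M_n$ to each tuple
$A=(A_1,\dots,A_m)$ in a set $\D_n\subseteq M_n^m$, for every $n\ge1$. Put
$\D=\bigcup_n\D_n$. A \emph{family} is an $m$-tuple $A(u)$ of square matrices of one
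order over $\C[u]$. A point $\alpha\in\R^{\ell}$ is \emph{good} for the family if
$A(\alpha)\in\D$ and each $A_i(\alpha)$ has the rank that $A_i(u)$ has over $\C(u)$.

\begin{definition}
\label{def:op}
The map $f$ is a \emph{specializable operation} if the following hold.
\begin{enumerate}\itemsep2pt
\item[(O1)] If $A\in\D$ and $U$ is unitary, then $UAU^{*}\in\D$ and
  $f(UAU^{*})=Uf(A)U^{*}$.
\item[(O2)] If $A,B\in\D$, then $A\oplus B\in\D$ and $f(A\oplus B)=f(A)\oplus f(B)$.
\item[(O3)] $\D$ contains every tuple of orthogonal projectors. Its intersection
  with each set of tuples of prescribed order and ranks is open in that set, in the
  Euclidean topology.
\item[(O4)] For every family that has a good point there is a matrix $X$ over
  $\C(u)$ such that $\den(X)(\alpha)\ne0$ and $X(\alpha)=f(A(\alpha))$ at every good
  point $\alpha$.
\end{enumerate}
\end{definition}

Condition (O3) is automatic when $f$ is defined everywhere. The good points form an
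open set, so the matrix $X$ in (O4) is unique. We call it the \emph{closed form}.
The \emph{degree function} of $f$ is
\[
  \Delta_f(r)=\sup\frac{\text{degree of the closed form}}{\delta},
\]
where the supremum runs over all $\delta\ge1$ and all families with a good point,
entries of degree at most $\delta$ and ranks at most $r$. The order and the number of
parameters are unrestricted.

\begin{example}[three generalized inverses]
\label{ex:three}
The results of \cite[\S3]{Sendra} say that $f(A)=A^{\dagger}$ is specializable and
that $\Delta_f(r)\le2r$. Put $P=AA^{\dagger}$. The matrix $A+I-P$ is invertible
exactly when $A$ has index at most one. On that domain the group inverse is
$(A+I-P)^{-2}A$ and the core inverse \cite{BT} is $(A+I-P)^{-1}P$, so both are
specializable. The Drazin inverse on \emph{all} matrices is not. The family
$\left(\begin{smallmatrix}u&1\\0&0\end{smallmatrix}\right)$ has constant rank, and its
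Drazin inverse has a pole at $u=0$.
\end{example}

\subsection{The two main theorems}

\begin{theorem}[degree bounds and linear systems]
\label{thm:main}
For each $m$ there is a constant $\kappa>0$ such that, for every specializable
operation $f$ on $m$-tuples, the following are equivalent.
\begin{enumerate}\itemsep3pt
\item[(a)] $\Delta_f(r)\le\kappa\,r\log r$ for all sufficiently large $r$.
\item[(b)] $\Delta_f(r)=O(r)$.
\item[(c)] There are constant square matrices $L_0,L_i,L_i',L_i''$ and constant
  vectors $b,c$ such that, for every $A\in\D$, the matrix
  \[
    L(A)=L_0\otimes I+\sum_{i=1}^m\bigl(L_i\otimes A_i+L_i'\otimes A_i^{*}
         +L_i''\otimes A_iA_i^{\dagger}\bigr)
  \]
  is invertible and $f(A)=(b^{\T}\otimes I)\,L(A)^{-1}(c\otimes I)$.
\item[(d)] There are constant matrices $K_0,K_i,K_i'$ and constant vectors $b,c$ such
  that, for every $A\in\D$, the linear system
  \[
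    K(A)\,Y=c\otimes I,\qquad
    K(A)=K_0\otimes I+\sum_{i=1}^m\bigl(K_i\otimes A_i+K_i'\otimes A_i^{*}\bigr),
  \]
  is consistent, and every solution satisfies $(b^{\T}\otimes I)\,Y=f(A)$.
\item[(e)] There is an integer $\rho$ with
  $\rank\bigl(f(A)-f(B)\bigr)\le\rho\sum_i\rank(A_i-B_i)$ for all $n$ and all
  $A,B\in\D_n$.
\end{enumerate}
\end{theorem}

The constants in (c)--(e) do not depend on the order of $A$. The difficult
implication is from (a) to (c), and it comes from the next theorem.

Substituting a tuple $X$ of generic $n\times n$ matrices in a series $F$ gives a
matrix $F(X)$ of power series in $gn^2$ commuting variables. If $qF(X)$ is a
polynomial matrix for some polynomial $q$ with $q(0)\neq0$, let $D_F(n)$ be the
degree of $F(X)$. Otherwise put $D_F(n)=\infty$. A representation \eqref{eq:rep} of
order $k$ gives $D_F(n)\le kn$.

\begin{theorem}[rationality from the growth of the degree]
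\label{thm:series}
For each $g$ there is a constant $\gamma>0$ with the following property. If a series
$F$ in $g$ letters satisfies $D_F(n)\le\gamma\,n\log n$ for all sufficiently large
$n$, then $F$ is rational.
\end{theorem}

\section{Trace identities and semi-invariants}
\label{sec:inv}

The denominators of \eqref{eq:rep} divide $\det(I-\sum E_j\otimes X_j)$, and this
determinant depends on $E$ only through the numbers $\tr w(E)$. Any function on cyclic
words can be put in the place of those numbers, and it gives a formal determinant. In
this section we show that if the formal determinant has degree at most $Cn$ at each
order $n$, then the function satisfies all the trace identities of matrices of order
$2^{O(C)}$. Throughout the section the number $g\ge2$ of letters is fixed, and implied
constants depend on $g$ only.

\subsection{Trace identities}

Let $H$ be the polynomial ring over $\C$ in symbols $T_w$, one for each nonempty word
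up to rotation. It is graded by $\deg T_w=|w|$, with homogeneous parts $H_d$. Let
$\ev_N$ send $T_w$ to the function $\tr w(X)$ on $M_N^g$, and let $I_N$ be its kernel.
The ideals $I_N$ are homogeneous and decrease with $N$.

\begin{theorem}[Procesi \cite{Procesi}, Razmyslov \cite{Razmyslov}, Derksen
\cite{Derksen}]
\label{thm:PR}
The map $\ev_N$ identifies $H/I_N$ with the ring of conjugation invariants on $M_N^g$,
and it is injective in degrees at most $N$. That ring is generated in degrees at most
$N^2$. The relations among its minimal homogeneous generators are generated in degrees
at most $(g+1)N^4$.
\end{theorem}

The last assertion is \cite[Thm.~1]{Derksen}, with Krull dimension at most $gN^2$ and
generators of degree at most $N^2$. We need two simple consequences.

\begin{lemma}[additive invariants]
\label{lem:additive}
Let $\phi$ be a homogeneous conjugation invariant of degree $d\ge1$ on $M_N^g$, with
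$2d\le N$. Suppose that $\phi(X\oplus X'\oplus0)=\phi(X\oplus0)+\phi(X'\oplus0)$ for
all $X,X'\in M_d^g$. Then $\phi$ is a linear combination of the functions $\tr w(X)$
with $|w|=d$.
\end{lemma}

\begin{proof}
Write $\phi=\ev_N(p)$ with $p\in H_d$. Since $\ev_d$ is injective in degrees at most
$d$, the hypothesis gives the polynomial identity $p(T+T')=p(T)+p(T')$. So $p$ is
linear in the $T_w$.
\end{proof}

Let $\Lambda=\C[\varepsilon]/(\varepsilon^2)$. A function $\tau$ from nonempty words
to $\Lambda$ that is invariant under rotation defines an algebra homomorphism
$\chi_\tau:H\to\Lambda$ by $T_w\mapsto\tau(w)$. We call $\tau$ a \emph{trace of
dimension $M$} if $\chi_\tau(I_M)=0$.

\begin{lemma}[traces]
\label{lem:traces}
\leavevmode
\begin{enumerate}\itemsep2pt
\item[(i)] A trace of dimension $M$ is determined by its values on the words of length
  at most $M^2$.
\item[(ii)] The sum of traces of dimensions $M$ and $M'$ is a trace of dimension
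  $M+M'$.
\item[(iii)] Let $e\ge(g+1)M^4$, and let $\chi_\tau$ vanish on $I_M\cap H_d$ for all
  $d\le e$. Then some trace of dimension $M$ agrees with $\tau$ on the words of length
  at most $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the bound on the generators. For (ii), restriction to block diagonal
tuples gives a homomorphism $H/I_{M+M'}\to H/I_M\otimes H/I_{M'}$ with
$T_w\mapsto T_w\otimes1+1\otimes T_w$. For (iii), take homogeneous $p_i\in H$ that map
to minimal generators of $H/I_M$. Their defining relations have degree at most $e$, so
$p_i\mapsto\chi_\tau(p_i)$ defines a homomorphism $\psi:H/I_M\to\Lambda$. Every
$p\in H_d$ differs from a polynomial in the $p_i$ by an element of $I_M\cap H_d$. Hence
$\psi(p)=\chi_\tau(p)$ when $d\le e$.
\end{proof}

\subsection{Formal determinants}

For $X\in M_n^g$ define elements $\Omega_{d,X}\in H_d$ by
\begin{equation}
\label{eq:Omega}
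  \sum_{d\ge0}\Omega_{d,X}\,t^d
  =\exp\Bigl(-\sum_{w}\frac{t^{|w|}}{|w|}\,\tr w(X)\;T_w\Bigr),
\end{equation}
where $w$ runs over all nonempty words. Applying $\ev_N$ and evaluating at
$E\in M_N^g$ turns this series into $\det(I-t\sum E_j\otimes X_j)$. For $n\ge1$ let
$H_{n,d}$ be the span of the $\Omega_{d,X}$ with $X\in M_n^g$, and let $H_{n,d}=0$ for
$d<0$. We have
\begin{equation}
\label{eq:exhaust}
  H_{d,d}=H_d\qquad(d\ge1).
\end{equation}
Indeed, $\Omega_{d,X}=\sum_\mu c_\mu\,\ev_d(\mu)(X)\,\mu$, where $\mu$ runs over the
monomials of $H_d$ and every $c_\mu$ is nonzero, and the functions $\ev_d(\mu)$ are
linearly independent.

For an integer $C\ge1$, let $J_C$ be the ideal of $H$ generated by the spaces
$H_{n,d}$ with $d>Cn$. The result of this section is the following.

\begin{theorem}[a degree bound implies the trace identities]
\label{thm:inclusion}
There is an integer $a=a(g)\ge1$ such that $I_N\subseteq J_C$ whenever $N\ge2^{aC}$.
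\end{theorem}

The proof takes place in the ring $R(N)$ of polynomials in
$B=(B_0,\dots,B_g)\in M_N^{g+1}$ that are invariant under the left-right action of
$SL_N\times SL_N$. Let $R(N)_{n,d}$ consist of the invariants that are homogeneous of
total degree $nN$ and of degree $d$ in $B_1,\dots,B_g$. Then $R(N)$ is the direct sum
of these spaces, and it is finitely generated. By \cite{DW,DZ,SV}, its part of total
degree $nN$ is spanned by the functions $\det(\sum_{j=0}^gB_j\otimes X_j)$ with
$X_j\in M_n$. By density we may take $X_0$ invertible, and then $X_0=I$. So
$R(N)_{n,d}$ is spanned by the coefficients $\omega_{d,X}$, for $X\in M_n^g$, in
\begin{equation}
\label{eq:omega}
  \det\Bigl(B_0\otimes I_n-t\sum_{j=1}^gB_j\otimes X_j\Bigr)
  =\sum_d\omega_{d,X}(B)\,t^d .
\end{equation}
Every $p\in R(N)_{n,d}$ satisfies
$p(B)=(\det B_0)^n\,p(I,B_0^{-1}B_1,\dots,B_0^{-1}B_g)$. Setting $B_0=I$ therefore
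gives isomorphisms
\begin{equation}
\label{eq:iso}
  R(N)_{n,d}\;\cong\;\ev_N(H_{n,d}),\qquad
  \omega_{d,X}\mapsto\ev_N(\Omega_{d,X}),
\end{equation}
and they are compatible with products.

\subsection{Few equations, independently of the order}

We use the following theorem of Derksen and Makam \cite[Thm.~1.8]{DM}, in its affine
form. If a pencil $E_0+\sum E_jx_j$ of order at most $k$, in any number of letters, is
invertible at some matrix tuple, then it is invertible at a tuple of order $k$.

\begin{lemma}[zero set]
\label{lem:zeros}
For each integer $C\ge1$ there are positive integers $k,s\le2^{O(C)}$, integers
$e_1,\dots,e_s\ge0$ and tuples $X^{(1)},\dots,X^{(s)}\in M_k^g$ with the following
property. Let $N$ be arbitrary and $B\in M_N^{g+1}$. If some element of $R(N)_{n,d}$
with $n\ge1$ and $d\le Cn$ is nonzero at $B$, then $\omega_{e_j,X^{(j)}}(B)\ne0$ for
some $j$.
\end{lemma}

The use of a division algebra in the proof follows \cite{IQS}. Block Toeplitz matrices
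are used to compute valuations of noncommutative determinants in \cite{Oki}.

\begin{proof}
Let $S$ be a $C\times C$ matrix of series, and let $X$ be generic of order $n$. Write
$o_n(S)$ for the order in $t$ of $\det S(tX)$, and $\lambda_n(S)$ for its first nonzero
coefficient, which is a polynomial in $X$. Let $W$ be the vector space of those $S$
whose entries are polynomials of degree at most $C$. Then $\dim W\le C^2g^{C+1}$.

\emph{Step 1: if $o_n(S)\le Cn$, then $n$ divides $o_n(S)$, and neither $o_n(S)$ nor
$\lambda_n(S)$ changes when $S$ is changed in degrees greater than $C$.}
By Amitsur's theorem \cite[Ch.~3]{Rowen}, the generic matrices lie in a division
subring $\mathcal U$ of the $n\times n$ matrices over $\C(X)$. We pivot repeatedly on
an entry of least order. This brings $S(tX)$, by invertible row and column operations
over $\mathcal U[[t]]$, to the form
$\operatorname{diag}(t^{\mu_1},\dots,t^{\mu_C})$, where $t^\infty=0$. Hence
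$o_n(S)=n\sum\mu_i$. If $\sum\mu_i\le C$, then $t^CS(tX)^{-1}$ has no pole at $t=0$. A
change in degrees greater than $C$ then multiplies $S(tX)$ by $I+O(t)$.

\emph{Step 2: there is $k\le2^{O(C)}$ such that, if $S\in W$ and $o_n(S)\le Cn$ for
some $n$, then $o_k(S)\le Ck$.}
Let $\Theta$ be the block Toeplitz matrix of multiplication by $S(tx)$ modulo
$t^{C+1}$. It has order $\nu=C(C+1)$, and its entries are homogeneous polynomials of
degree at most $C$. For generic $X$ of order $n$, the kernel of $\Theta(X)$ has
dimension $n\sum_i\min(\mu_i,C+1)$. So $o_n(S)\le Cn$ if and only if $\Theta(X)$ has
corank at most $Cn$ for some $X\in M_n^g$. This is equivalent to the invertibility of
$\Theta+yz$ at some tuple of order $n$, where $y$ and $z$ are matrices of new letters,
of shapes $\nu\times C$ and $C\times\nu$.

Higman's linearization replaces an entry $p+p'p''$ by
$\left(\begin{smallmatrix}p&p'\\-p''&1\end{smallmatrix}\right)$. It adds one row and
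one column and does not affect invertibility at any tuple. Each entry of $\Theta+yz$
has at most $g^C+C$ monomials, and each monomial needs at most $C$ such steps. We
obtain a pencil of order at most $k=\nu+\nu^2C(g^C+C)$, and the theorem of Derksen and
Makam applies.

\emph{Step 3: choice of the tuples.}
For $\mu=0,\dots,C$ the set $W_\mu=\{S\in W:o_k(S)=\mu k\}$ is locally closed. The
function $(S,X)\mapsto\lambda_k(S)(X)$ is regular on $W_\mu\times M_k^g$, and for no
$S$ does it vanish identically in $X$. Given a nonempty closed subset of $W_\mu$, pick a
point in each irreducible component, and pick $X$ at which $\lambda_k$ is nonzero for
all these points. The equation $\lambda_k(S)(X)=0$ then lowers the dimension of the
subset. So $\dim W+1$ suitable tuples $X$ give equations with no common solution in
$W_\mu$. Let the pairs $(e_j,X^{(j)})$ be all the pairs $(\mu k,X)$ chosen in this way.
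Their number is $s=(C+1)(\dim W+1)$.

\emph{Step 4: reduction of $B$ to an element of $W$.}
By hypothesis $\omega_{d,X}(B)\ne0$ for some $X\in M_n^g$ and some $d\le Cn$.
Multiplying $B$ on both sides by invertible matrices changes \eqref{eq:omega} by a
nonzero factor. So we may assume $B_0=0_{h}\oplus I$. Then $t^{hn}$ divides
\eqref{eq:omega}, and therefore $h\le C$. Take the Schur complement of the lower right
block in $B_0-\sum B_jx_j$, which is an $h\times h$ matrix of series, and let $S$ be
its direct sum with $I_{C-h}$. At every order, \eqref{eq:omega} equals
$(1+O(t))\det S(tX)$. In particular $o_n(S)\le Cn$.

Let $S'\in W$ be the truncation of $S$. Steps 1 and 2 give $S'\in W_\mu$ for some
$\mu\le C$. By Step 1 at order $k$, we have $o_k(S)=\mu k$ and
$\lambda_k(S)=\lambda_k(S')$. Thus $\omega_{\mu k,X}(B)=\lambda_k(S')(X)$ for all
$X\in M_k^g$, and Step 3 finishes the proof.
\end{proof}

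\subsection{From the zero set to the ideal}

We write $\overline{\mathfrak b}$ for the integral closure of an ideal $\mathfrak b$ in
a polynomial ring over $\C$. By the valuative criterion,
$p\in\overline{\mathfrak b}$ if and only if, for every $\C$-algebra homomorphism $\pi$
from that ring to $\C[[z]]$, the order of $\pi(p)$ is at least the least order of an
element of $\pi(\mathfrak b)$.

\begin{theorem}[Skoda complex; {\cite{EL}, \cite[\S9.6]{Lazarsfeld}}]
\label{thm:skoda}
Let $h_1,\dots,h_s$ generate a nonzero ideal $\fa$ in a polynomial ring over $\C$, and
let $\J$ denote the multiplier ideal. For $i\ge s$ the Koszul differentials give an
exact complex
\[
  \cdots\to\textstyle\bigwedge^2\C^s\otimes\J(\fa^{i-2})\to
  \C^s\otimes\J(\fa^{i-1})\to\J(\fa^{i})\to0 .
\]
\end{theorem}

Since $\overline{\fa^s}\subseteq\J(\fa^s)$, the cases $i=s$ and $i=s+1$ give the two
statements that we use.
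\begin{enumerate}\itemsep2pt
\item[(S1)] $\overline{\fa^s}\subseteq\fa$.
\item[(S2)] If $\sum_jh_jp_j=0$ with all $p_j\in\overline{\fa^s}$, then
  $p_j=\sum_ih_ip_{ij}$ for some polynomials with $p_{ij}=-p_{ji}$.
\end{enumerate}
They do not involve the number of variables, and this is what makes the argument
independent of $N$.

Fix $C$, and from now on take $k$, $s$, $e_j$ and $X^{(j)}$ from
Lemma~\ref{lem:zeros} \emph{applied to $4C$}. Put
$h_j=\omega_{e_j,X^{(j)}}\in R(N)_{k,e_j}$, and let $\fa$ be the ideal that they
generate in the ring of all polynomials on $M_N^{g+1}$. It is nonzero, by the lemma
applied to $\det B_0$.

\begin{lemma}[integral dependence]
\label{lem:integral}
For every $N$, if $n\ge2ks$ and $d\le2Cn$, then $R(N)_{n,d}\subseteq\overline{\fa^s}$.
\end{lemma}

\begin{proof}
Let $p\in R(N)_{n,d}$, let $\pi$ be a homomorphism to $\C[[z]]$ with $\pi(p)\ne0$, and
write $v(q)$ for the order of $\pi(q)$. Choose finitely many generators
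$q_i\in R(N)_{n_i,d_i}$ of $R(N)$, with $n_i\ge1$, and include $p$ among them. For real
$\theta\ge0$ put
\[
  V(\theta)=\min_{i:\ \pi(q_i)\neq0}\ \frac{v(q_i)+\theta d_i}{n_i}.
\]
This function is concave and piecewise linear. We have $V(0)\ge0$, and the last slope
is at most $d/n\le2C$. Let $\theta$ now be the least point at which the right slope is
at most $4C$, and put $V=V(\theta)$. Then $V\ge4C\theta$. Because the $q_i$ generate,
\begin{equation}
\label{eq:val}
  v(q)\ge n'V-\theta d'\qquad\text{for every }q\in R(N)_{n',d'} .
\end{equation}
In particular $v(p)\ge nV-2Cn\theta\ge nV/2$.

Send each $q\in R(N)_{n',d'}$ to the coefficient of $z^{n'V-\theta d'}$ in $\pi(q)$,
read as zero if the exponent is not a nonnegative integer. By \eqref{eq:val} this
defines an algebra homomorphism $R(N)\to\C$. The quotient map by a reductive group is
surjective, so this homomorphism is evaluation at some $B\in M_N^{g+1}$. Take a
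generator $q_i$ that attains the minimum immediately to the right of $\theta$. It
satisfies $q_i(B)\ne0$ and $d_i\le4Cn_i$. By Lemma~\ref{lem:zeros} some $h_j(B)$ is
nonzero, which means that $v(h_j)=kV-\theta e_j\le kV$. Therefore
$v(p)\ge ksV\ge v(h_j^s)$, as the valuative criterion requires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inclusion}]
Put $n_0=2k(s+1)$ and $N=Cn_0\le2^{O(C)}$. It suffices to prove $I_N\subseteq J_C$ for
this $N$. By \eqref{eq:exhaust} it is enough to show that
$I_N\cap H_{n,d}\subseteq J_C$ for all $n$ and $d$, and we use induction on $n$.

Let $p\in I_N\cap H_{n,d}$. If $d>Cn$, then $p\in J_C$ by definition. If $d\le Cn$ and
$n<n_0$, then $d<N$, so $p=0$. Assume now $d\le Cn$ and $n\ge n_0$, and write
$\eta_j=\Omega_{e_j,X^{(j)}}\in H_{k,e_j}$.

We first work at an order $N'>d$. By Lemma~\ref{lem:integral} and (S1), the element of
$R(N')_{n,d}$ that corresponds to $p$ lies in $\fa$. We apply the Reynolds operator
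and take bihomogeneous parts, so that the coefficient of $h_j$ lies in
$R(N')_{n-k,d-e_j}$. Since $\ev_{N'}$ is injective on $H_d$, \eqref{eq:iso} gives an
identity in $H$,
\[
  p=\sum_j\eta_jp_j,\qquad p_j\in H_{n-k,\,d-e_j}.
\]

Next we work at the order $N$. Let $\bar p_j\in R(N)_{n-k,d-e_j}$ correspond to $p_j$.
As $p\in I_N$, we have $\sum_jh_j\bar p_j=0$. Moreover $n-k\ge2ks$ and
$d-e_j\le Cn\le2C(n-k)$, so $\bar p_j\in\overline{\fa^s}$ by
Lemma~\ref{lem:integral}. We apply (S2), and again the Reynolds operator and the
bigrading. Lifting through \eqref{eq:iso}, we find
$p_{ij}=-p_{ji}\in H_{n-2k,\,d-e_i-e_j}$ such that
\[
  p_j'=p_j-\sum_i\eta_ip_{ij}\in I_N .
\]
The products $\eta_ip_{ij}$ lie in $H_{n-k,d-e_j}$, by \eqref{eq:iso} at the order
$N'$. So $p_j'\in J_C$ by the induction hypothesis. Finally
$p=\sum_j\eta_jp_j'$ by skew symmetry, and hence $p\in J_C$.
\end{proof}

\section{Degrees and rationality}
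\label{sec:series}

\subsection{The denominators are multiplicative}

Suppose that $D_F(n)$ is finite for all large $n$. Restricting to $X\oplus0$ shows that
it is finite for every $n$. Let $q_n=\den(F(X))$ at order $n$, normalized by
$q_n(0)=1$. It is invariant under conjugation, because it is uniquely determined and
$F(X)$ is equivariant. If $Z$ and $Z'$ are generic of orders $n$ and $n'$, then
$q_{n+n'}(Z\oplus Z')F(Z)$ is a polynomial matrix, and so
\begin{equation}
\label{eq:divides}
  q_n(Z)\ \text{ divides }\ q_{n+n'}(Z\oplus Z').
\end{equation}

\begin{lemma}
\label{lem:mult}
If $D_F(n)=o(n^2)$, then
$q_N(X\oplus Y\oplus0)=q_N(X\oplus0)\,q_N(Y\oplus0)$ for all tuples $X$ and $Y$ whose
orders add up to at most $N$.
\end{lemma}

\begin{proof}
Take $X$ and $Y$ generic, and suppose that the left side has an irreducible factor
$\phi(X,Y)$ that involves both. Take $j$ independent copies $X^1,\dots,X^j$ and
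$Y^1,\dots,Y^j$. The polynomial
\[
  q_{jN}(X^1\oplus\dots\oplus X^j\oplus Y^1\oplus\dots\oplus Y^j\oplus0)
\]
has constant term $1$. By \eqref{eq:divides} and invariance under permutations, it is
divisible by each $q_N(X^i\oplus Y^{i'}\oplus0)$, and so by each $\phi(X^i,Y^{i'})$.
These are $j^2$ pairwise nonproportional irreducible polynomials. Hence
$D_F(jN)\ge j^2$ for every $j$, which is a contradiction. So the left side is a
polynomial in $X$ times a polynomial in $Y$. Setting $X=0$ and $Y=0$ in turn identifies
the factors.
\end{proof}

\subsection{Proof of the rationality criterion}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
We add a letter $y$ and use Section~\ref{sec:inv} with the $g+1$ letters
$x_1,\dots,x_g,y$. Let $a=a(g+1)$ and $\gamma=1/(15a)$. Choose $C_0$ so that
$D_F(n)\le n(\gamma\log n+C_0)$ for every $n\ge1$. We encode $F$ in a function $\sigma$
on words. Put $\sigma(w)=-F_v$ if $w$ is a rotation of $yv$, where $v$ does not contain
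$y$, and put $\sigma(w)=0$ otherwise. The word $yv$ has $|v|+1$ distinct rotations, so
\begin{equation}
\label{eq:sigma}
  -\sum_w\frac{\sigma(w)}{|w|}\tr w(X,Y)=\tr\bigl(YF(X)\bigr).
\end{equation}

\emph{Step 1: a formal determinant of small degree.}
Fix a large $N$. For $n\le N$ and $X\in M_n^g$ put $Q_n(X)=q_N(X\oplus0)$. We apply
Lemma~\ref{lem:mult} to $\lfloor N/n\rfloor\ge N/(2n)$ independent blocks of order $n$
and obtain
\[
  \deg Q_n\le 2nD_F(N)/N\le2n(\gamma\log N+C_0).
\]
By \eqref{eq:divides}, $Q_n(X)F(X)$ is a polynomial matrix of degree at most
$\deg Q_n+D_F(n)$. Put $C=\lceil3\gamma\log N+3C_0\rceil+1$. Then
\begin{equation}
\label{eq:Phi}
  Q_n(tX)\,\Bigl(1+\varepsilon\,t\tr\bigl(YF(tX)\bigr)\Bigr)
\end{equation}
is a polynomial in $t$, with coefficients in $\Lambda$, of degree at most $Cn$.

By Lemmas~\ref{lem:mult} and~\ref{lem:additive}, the homogeneous parts of degree at
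most $N/2$ of the formal logarithm of $q_N$ are linear combinations of traces of words.
So there is a complex-valued function $\tau_N$, invariant under rotation and zero on
the words that contain $y$, such that
\[
  q_N(X)\equiv\exp\Bigl(-\sum_w\frac{\tau_N(w)}{|w|}\tr w(X)\Bigr)
  \qquad\text{modulo degrees greater than }N/2 .
\]
Let $\chi$ be the homomorphism $H\to\Lambda$ defined by $\tau_N+\varepsilon\sigma$.
Comparing \eqref{eq:Omega} with \eqref{eq:sigma}, we see that $\chi(\Omega_{d,(X,Y)})$
is the coefficient of $t^d$ in \eqref{eq:Phi} whenever $n\le N$ and $d\le N/2$. Hence
$\chi(H_{n,d})=0$ for $Cn<d\le N/2$. It follows that $\chi$ vanishes on $J_C\cap H_d$
for all $d\le N/2$.

\emph{Step 2: a trace that agrees with it up to degree $N/2$.}
Put $M(N)=2^{aC}$. By the choice of $\gamma$ we have $M(N)=O(N^{1/5})$. By
Theorem~\ref{thm:inclusion}, $\chi$ vanishes on $I_{M(N)}\cap H_d$ for $d\le N/2$. For
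large $N$ we have $(g+2)M(N)^4\le N/2$, so Lemma~\ref{lem:traces}(iii) gives a trace
$\alpha_N+\varepsilon\beta_N$ of dimension $M(N)$, with $\alpha_N$ and $\beta_N$
complex-valued, such that
\begin{equation}
\label{eq:beta}
  \beta_N(w)=\sigma(w)\qquad\text{for }|w|\le N/2 .
\end{equation}

\emph{Step 3: $\beta_N$ does not depend on $N$.}
Reduction modulo $\varepsilon$ shows that $\alpha_N$ is itself a trace of dimension
$M(N)$. By Lemma~\ref{lem:traces}(ii), both
\[
  \alpha_N+\alpha_{N+1}+\varepsilon\beta_N
  \qquad\text{and}\qquad
  \alpha_N+\alpha_{N+1}+\varepsilon\beta_{N+1}
\]
are traces of dimension $M(N)+M(N+1)$. They agree on the words of length at most $N/2$,
and for large $N$ this length exceeds the square of their dimension. By
Lemma~\ref{lem:traces}(i) they are equal. So $\beta_N=\beta_{N+1}$ for all large $N$,
and \eqref{eq:beta} gives $\beta_N=\sigma$ on all words.

\emph{Step 4: a linear representation.}
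Fix one large $N$ and put $M=M(N)$. We now have a homomorphism $\psi:H/I_M\to\Lambda$
such that the coefficient of $\varepsilon$ in $\psi(T_{yv})$ is $-F_v$. Let
$\mathcal T$ be the algebra of conjugation-equivariant polynomial maps from
$(g+1)$-tuples of matrices of order $M$ to matrices of order $M$. It is a finite module
over the invariant ring $H/I_M$, as is every module of covariants of a reductive group.
So $\mathcal B=\mathcal T\otimes_{H/I_M}\Lambda$, formed with $\psi$, is a
finite-dimensional $\C$-algebra. The trace $\mathcal T\to H/I_M$ is linear over $H/I_M$
and induces a map $\mathcal B\to\Lambda$. Let $\lambda:\mathcal B\to\C$ be minus its
coefficient of $\varepsilon$. If $\bar x_j,\bar y\in\mathcal B$ are the images of the
coordinate maps, then $F_v=\lambda(\bar y\,v(\bar x))$. This is a representation
\eqref{eq:rep}, in which $E_j$ is left multiplication by $\bar x_j$, the vector $c$ is
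$1$, and $b^{\T}$ is the functional $\xi\mapsto\lambda(\bar y\,\xi)$.
\end{proof}

\section{From the degree bound to the linear system}
\label{sec:linear}

An operation is discontinuous where the ranks drop, so it has no Taylor series at zero
in general. We attach a series to it on one family of constant ranks. That family turns
out to contain every tuple as a direct summand.

\subsection{The series of an operation}

For $Y=(Y_{ij})\in M_n^{4m}$, where $1\le i\le m$ and $1\le j\le4$, define a tuple
$\Pi(Y)$ of order $2n$ by
\[
  \Pi_i(Y)=\begin{pmatrix}I+Y_{i1}\\ Y_{i2}\end{pmatrix}
           \begin{pmatrix}I+Y_{i3}& Y_{i4}\end{pmatrix}.
\]
With the real and imaginary parts of the entries of $Y$ as parameters, this is a family
with $\delta=2$ and all ranks equal to $n$. The point $Y=0$ is good by (O3). The tuple
$\Pi(Y\oplus Y')$ is similar to $\Pi(Y)\oplus\Pi(Y')$ by a permutation, so a direct sum
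of good points is good.

Take the upper left $n\times n$ block of the closed form, and rewrite it in the entries
of $Y$ and $Y^{*}$. This is an invertible linear change of variables. We obtain a
rational map $G_n:M_n^{8m}\dashrightarrow M_n$ of degree at most $2\Delta_f(n)$. At every
good $Y$ it is regular at $(Y,Y^{*})$, and
\begin{equation}
\label{eq:G}
  G_n(Y,Y^{*})=\text{upper left block of }f(\Pi(Y)).
\end{equation}

\begin{lemma}
\label{lem:series}
There is a series $F$ in $8m$ letters such that $F(X)$ is the Taylor series of $G_n$ at
zero for every $n$. In particular $D_F(n)\le2\Delta_f(n)$.
\end{lemma}

\begin{proof}
The argument is the usual one, as in \cite{KVbook,KS}. Let $G_n^{(d)}$ be the Taylor
part of degree $d$. By (O1), (O2) and \eqref{eq:G}, these polynomial maps respect
unitary similarity and direct sums on the tuples $(Y,Y^{*})$. Such tuples are Zariski
dense in $M_n^{8m}$, and the unitary group is Zariski dense in $GL_n$. So the maps
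respect all similarities and direct sums. For $N\ge2d+2$, Lemma~\ref{lem:additive}
applies to the invariant $\tr(Z\,G_N^{(d)}(X))$ of the tuple $(X,Z)$. This invariant is
linear in $Z$, so $G_N^{(d)}$ is a linear combination of words of length $d$. The same
combination gives $G_n^{(d)}$ for $n\le N$, by restriction. It does not depend on $N$,
because the words of length $d$ are linearly independent on matrices of order greater
than $d$.
\end{proof}

The next lemma is a form of the known description of the domain of a minimal
representation \cite{KVsing,Volcic}. We include the proof of the version that we need.

\begin{lemma}[minimal pencils]
\label{lem:domain}
Let \eqref{eq:rep} be a representation of $F$ of least order, and let $Z\in M_n^g$.
Suppose that the rational map $F(X)$ is regular at $Z\oplus0_h$ for every $h\ge0$. Then
$I-\sum E_j\otimes Z_j$ is invertible.
\end{lemma}

\begin{proof}
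The rational series that satisfy the hypothesis on $F$ form a vector space
$\mathcal S$. Let $G\in\mathcal S$, fix a letter $x_i$, and let $X$ have order $n+h$. Let
$O$ be the tuple with $O_i=\zeta I$ and all other components zero, where $\zeta\neq0$ is
small. The upper right block of
$G\left(\begin{smallmatrix}0&O\\0&X\end{smallmatrix}\right)$ is
$\zeta\sum_wG_{x_iw}\,w(X)$. The map $G$ is regular in a neighbourhood of
$0\oplus Z\oplus0_h$, so this block is regular at $X=Z\oplus0_h$. Hence
$\sum_wG_{x_iw}w\in\mathcal S$. In the same way
$\left(\begin{smallmatrix}X&O\\0&0\end{smallmatrix}\right)$ shows that
$\sum_wG_{wx_i}w\in\mathcal S$.

Starting from $F$, we conclude that
$b^{\T}v(E)\,(I-\sum E_jx_j)^{-1}v'(E)c$ lies in $\mathcal S$ for all words $v,v'$. By
minimality every entry of $(I-\sum E_jx_j)^{-1}$ lies in $\mathcal S$. So the inverse of
$I-\sum E_j\otimes X_j$ is regular at $Z$.
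\end{proof}

\subsection{Proof of the equivalences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma$ be the constant of Theorem~\ref{thm:series} for $8m$ letters, put
$\kappa=\gamma/2$, and let $F$ be the series of Lemma~\ref{lem:series}. It is clear that
(b) implies (a), and (a) implies that $F$ is rational.

\emph{If $F$ is rational, then} (c) \emph{holds.}
Take a representation \eqref{eq:rep} of least order. Given $A\in\D_n$, put
$P_i=A_iA_i^{\dagger}$ and
\[
  (Y_{i1},Y_{i2},Y_{i3},Y_{i4})=(P_i-I,\ I-P_i,\ A_i-I,\ I-P_i).
\]
Then
\[
  \Pi_i(Y)=\begin{pmatrix}P_i\\ I-P_i\end{pmatrix}
           \begin{pmatrix}A_i& I-P_i\end{pmatrix}=A_i\oplus(I-P_i),
\]
which has rank exactly $n$, whatever the rank of $A_i$. By (O2) and (O3) the point $Y$
is good, and $G_n(Y,Y^{*})=f(A)$. All the points $Y\oplus0_h$ are good too. So
Lemma~\ref{lem:domain} applies to $Z=(Y,Y^{*})$, and the matrix
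$L(A)=I-\sum E_j\otimes Z_j$ is invertible. Therefore
$f(A)=G_n(Z)=(b^{\T}\otimes I)L(A)^{-1}(c\otimes I)$. Each $Z_j$ is an affine function
of some $A_i$, $A_i^{*}$ or $P_i$, so $L(A)$ has the required form.

\emph{From} (c) \emph{to} (d).
Let $k$ be the order of $L_0$, and introduce unknowns $Y$, $W_i$ and $Z_i$ of shape
$kn\times n$. For every $Y$ the equations
\[
  W_i=(I_k\otimes A_i)Z_i,\qquad (I_k\otimes A_i^{*})(Y-W_i)=0
\]
are solvable, and they force $W_i=(I_k\otimes A_iA_i^{\dagger})Y$. We add the equation
\[
  \Bigl(L_0\otimes I+\sum_i(L_i\otimes A_i+L_i'\otimes A_i^{*})\Bigr)Y
  +\sum_i(L_i''\otimes I)W_i=c\otimes I .
\]
The whole system has the form in (d). It is consistent, and it forces
$Y=L(A)^{-1}(c\otimes I)$.

\emph{From} (d) \emph{to} (b).
Let $K_0$ have $k$ rows, and take a family with a good point, ranks at most $r$ and
entries of degree at most $\delta$. The matrix $K(A(u))-K_0\otimes I$ has rank at most
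$2mkr$ and entries of degree at most $\delta$. Each minor of the augmented matrix of the
system is a constant linear combination of $1$ and the minors of this matrix. So it has
degree at most $2mkr\delta$. The system is consistent over $\C(u)$, because it is
consistent on the Zariski dense set of good points. Cramer's rule gives a solution $Y$
whose nonzero entries are, up to sign, such minors divided by one common minor. It
specializes to a solution wherever that minor does not vanish. Hence
$(b^{\T}\otimes I)Y$ is the closed form, and $\Delta_f(r)\le2mkr$.

\emph{From} (d) \emph{to} (e).
Let $Y_A$ and $Y_B$ solve the systems for $A$ and $B$. The matrix $b^{\T}\otimes I$
vanishes on the kernel of $K(A)$, so it equals $ZK(A)$ for some $Z$. Then
\[
  f(A)-f(B)=ZK(A)(Y_A-Y_B)=Z\bigl(K(B)-K(A)\bigr)Y_B ,
\]
and (e) holds with $\rho=2k$.

\emph{If} (e) \emph{holds, then $F$ is rational.}
Adding $\xi\eta^{*}$ to one component of $Y$ changes one component of $\Pi(Y)$ by a
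matrix of rank at most one. For small $Y$, $\xi$ and $\eta$, it therefore changes
$G_n(Y,Y^{*})$ by a matrix of rank at most $\rho$. The vanishing of the minors of order
$\rho+1$ is an analytic identity in these variables and their conjugates. It remains
true when the conjugates are treated as independent variables. Setting one of the vector
variables equal to zero, we find that a small change of rank one in any single
component of a small $X\in M_n^{8m}$ changes $F(X)$ by rank at most $\rho$.

Take a space with a basis $e_w$ indexed by the words of length at most $h$, and put
$e_w=0$ for longer words. For small $\zeta\neq0$ define $X_je_w=\zeta e_{x_jw}$ and
$e_w^{\T}X_j'=\zeta e_{wx_j}^{\T}$. In the $i$-th component of $X\oplus X'$ insert the
upper right block $\zeta e_{\emptyset}e_{\emptyset}^{\T}$. The value of $F$ changes by
the upper right block
\[
  \sum_{|v|,|w|\le h}\zeta^{|v|+|w|+1}F_{vx_iw}\,e_ve_w^{\T}.
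\]
Since $h$ is arbitrary, each matrix $(F_{vx_iw})_{v,w}$ has rank at most $\rho$. So the
Hankel matrix of $F$ has rank at most $8m\rho+1$, and $F$ is rational.
\end{proof}

\section{The exceptional set and sharpness}
\label{sec:sharp}

For the Moore--Penrose inverse, the only real parameter values to be excluded are those
where the rank drops \cite{Sendra}. For the group inverse one must also exclude the
zeros of $\det(A+I-AA^{\dagger})$, by Example~\ref{ex:three}. For the operations of
Theorem~\ref{thm:main}, one determinant always describes what has to be excluded at
constant ranks.

\begin{corollary}[the largest domain]
\label{cor:domain}
Let $f$ be a specializable operation that satisfies the conditions of
Theorem~\ref{thm:main}, and let $L$ be the pencil constructed in its proof. The formula
in \textup{(c)} extends $f$ to a specializable operation on $\{A:\det L(A)\ne0\}$. Every
specializable extension of $f$ is a restriction of this one.
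\end{corollary}

\begin{proof}
The formula satisfies (O1) and (O2). It satisfies (O3) because $A_iA_i^{\dagger}$ is
continuous at constant rank. It satisfies (O4) because $A_i^{\dagger}$ specializes at
constant rank \cite{Sendra}. Any specializable extension of $f$ has the same series $F$,
since $F$ is determined near $Y=0$. The proof of (c), applied to that extension, shows
that $L$ is invertible on its domain and that the same formula holds there.
\end{proof}

\begin{proposition}[the threshold is sharp]
\label{prop:sharp}
There is a specializable operation $f$, defined on all square matrices, that has
$\Delta_f(r)\le4r\log(4r)$ and satisfies none of the conditions of
Theorem~\ref{thm:main}. There is a series $F$ in two letters that is not rational and
has $D_F(n)=O(n\log n)$.
\end{proposition}

\begin{proof}
We use the classical way of writing matrix identities in two letters. For $j\ge0$, let
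$p_j$ be the standard polynomial of degree $2^{j+1}$ evaluated at the $2^{j+1}$ words of
length $j+1$. Its monomials are distinct, so $p_j$ is nonzero and homogeneous of degree
$(j+1)2^{j+1}$. By the Amitsur--Levitzki theorem \cite[Ch.~1]{Rowen}, it vanishes on
matrices of order at most $2^j$. Put $F=\sum_jp_j$ and $f(A)=F(A,A^{*})$. The sum is
finite at each order, so $f$ is specializable.

A matrix of rank at most $r$ is unitarily similar to $A'\oplus0$, with $A'$ of order at
most $2r$. So only the terms with $2^j<2r$ contribute, and $\Delta_f(r)\le4r\log(4r)$.
The generic family of order $n$ gives $D_F(n)\le\Delta_f(n)$.

Suppose that $F$ has a representation \eqref{eq:rep} of least order $k$. The vectors
$w(E)c$ with $|w|<k$ already span the space. For some $d$ the series has no terms in the
degrees $d,\dots,d+k-1$. Then $b^{\T}v(E)=0$ for every word $v$ of length $d$, so $F$ is a
polynomial, which is false. Hence $F$ is not rational. By Theorem~\ref{thm:series},
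$D_F(n)$ is not $O(n)$, and so (b) fails for $f$.
\end{proof}

\section{Conclusions and future work}
\label{sec:conclusions}

Among specializable operations, a degree bound that is linear in the rank, computation by
one linear system, and a low-rank update property are the same condition. The operations
that satisfy it are built from $A$, $A^{*}$ and $AA^{\dagger}$ with one inversion. For all
the others the degree function exceeds $\kappa\,r\log r$ infinitely often, and this order
of growth cannot be raised.

Two problems remain. The proof gives no useful bound on the order of the linear system,
and we have not tried to optimize $\kappa$. And Definition~\ref{def:op} refers to the
ranks of the $A_i$ only. To cover the Drazin inverse on matrices of index at most $h$, one
would have to allow the closed form to fail also where the ranks of $A^2,\dots,A^h$ drop.
Theorem~\ref{thm:series} does not depend on that choice, but the family $\Pi$ of
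Section~\ref{sec:linear} would have to be replaced.

\end{document}
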